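# Multimodal Contrastive Learning Balances Ill-Conditioned Data at the Minimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods such as CLIP train two encoders to agree on matching inputs and to separate unrelated ones. Ren and Li (2023) proved that, in a linear model with output normalization, this yields aligned and balanced representations. Their theorem requires a condition number of order $\log d$, a common spectrum for the two modalities, a large polynomial width, and a temperature switch during training. We show that their algorithm succeeds for arbitrary, unrelated invertible mixing matrices, in time polynomial in the dimension and the condition number. The width may be as small as the number of shared features, which is optimal. In their original model, we also show that any constant temperature works at any condition number, and we give an exact formula for the imbalance left by training without negative pairs. All results are proved for minibatch stochastic gradient descent.

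## 1 Introduction

A photograph and its caption describe the same objects but emphasize them differently. An object that fills the image may receive one word, and a small detail may receive a sentence. A useful joint representation should be *aligned*, so that the two descriptions have nearby embeddings. It should also be *balanced*, so that a few prominent features do not drown out the rest.

Contrastive training, as in CLIP (Radford et al., 2021), is a standard way to learn such representations. Ren and Li (2023) analyzed it for $d$-dimensional inputs that share $r$ latent features. They proved that the contrastive loss achieves alignment and balance, whereas positive pairs alone can fail to achieve balance. Their Theorem 4.3 assumes, for a small constant $c$, that

$$
\frac{\sigma_{\max}^2}{\sigma_{\min}^2}\max\Big\{1,\frac{(d-r)\sigma_\xi^2}{r\sigma_{\min}^2}\Big\}\le c\log d. \tag{1}
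$$

Here $\sigma_\xi$ is the noise scale, and $\sigma_{\max},\sigma_{\min}$ range over the signal and noise scales. This permits only mild anisotropy. It also forces $r\ge d/(1+c\log d)$, which excludes a low-dimensional signal in high-dimensional noise.

Our contributions are as follows.

1. **Arbitrary conditioning.** We remove (1). The cost of training is polynomial in the condition number, and the two mixing matrices may be unrelated and non-orthogonal.
2. **Optimal width.** This guarantee holds at every width $m\ge r$, from the same Gaussian initialization and without injected noise.
3. **Constant temperature.** In the model of Ren and Li, at polynomial width, every constant temperature works. They observed this in simulations. We prove it without (1).
4. **The exact cost of dropping negative pairs.** In that model we identify the non-contrastive solution for every spectrum. A condition number of $2$ can already cause collapse to rank one.

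## 2 Related Works

**Multimodal contrastive learning.** Nakada et al. (2023) relate the gradients of linear contrastive models to a singular value decomposition and study feature recovery. Huang et al. (2024) analyze ReLU encoders with one signal direction per modality. Yaras et al. (2024) study the modality gap under gradient flow. Alignment and balance are related to the alignment and uniformity of Wang and Isola (2020). To our knowledge, Ren and Li (2023) give the strongest previous training guarantee for the model considered here.

**Optimization of factorized models.** Ye and Du (2021) prove polynomial convergence for asymmetric matrix factorization from small initialization. Zhang and Peyré (2026) treat two-layer linear networks using conservation laws for the Gram matrix of the factors. Output normalization breaks those laws. Gradient descent almost surely avoids strict saddles (Lee et al., 2016), but escaping them can take exponential time (Du et al., 2017).

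**Comparison with Ren and Li (2023).** The model, algorithm and scores are theirs, as is the diagonal description of the noiseless infinite-width dynamics. They follow that trajectory using a Grönwall bound that is exponential in the left side of (1). Our first theorem uses no infinite-width trajectory. Our second replaces the Grönwall bound by a maximum principle.

We borrow several tools. Lemma B.4 adapts the coupling argument of Jin et al. (2017) and the "improve or localize" argument of Jin et al. (2018). Lemma B.3 quantifies the pull-back argument of Lee et al. (2016). Slow motion along a manifold of minimizers is studied by Li et al. (2022). Appendix D uses sum and difference coordinates, as in Ye and Du (2021), and the logarithmic potential of replicator dynamics (Hofbauer and Sigmund, 1998).

## 3 Problem Setup

Let $d\ge2$ and $1\le r\le d$. A positive pair is

$$
x_A=\bar As_A/\sqrt d,\qquad x_B=\bar Bs_B/\sqrt d,\qquad s_A=(z,\xi_A),\qquad s_B=(z,\xi_B),
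$$

where $z\in\{\pm1\}^r$ and $\xi_A,\xi_B\in\{\pm1\}^{d-r}$ are independent and uniform. A superscript $-$ marks an independent copy. The matrices $\bar A=[A,A_\xi]$ and $\bar B=[B,B_\xi]$ are invertible and $d\times d$. Let $\kappa$ be the larger of the condition numbers of $\bar A^\top\bar A$ and $\bar B^\top\bar B$.

We call the model **matched** if $\bar A^\top\bar A=\bar B^\top\bar B=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Ren and Li analyze the matched model with $\sigma_{r+1}=\dots=\sigma_d=\sigma_\xi$.

The weights $W=(W_A;W_B)\in\mathbb R^{2d\times m}$ start with independent $\mathcal N(0,1/m)$ entries. The first encoder is $f_A=W_A^\top x_A/(\mathbb E\|W_A^\top x_A\|^2)^{1/2}$, and $f_B$ is defined likewise. Unmarked norms are Euclidean or Frobenius. Put

$$
U=\bar A^\top W_A,\quad V=\bar B^\top W_B,\quad a=\|U\|,\quad b=\|V\|,\quad u=U/a,\quad v=V/b,\quad M=uv^\top .
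$$

Then $f_A=u^\top s_A$, $f_B=v^\top s_B$, and $f_A\cdot f_B=s_A^\top Ms_B$. Rescaling $\bar A$ or $\bar B$ does not change the encoders, so the proofs assume $\|\bar A\|_2=\|\bar B\|_2=1$. Define

$$
P=\operatorname{diag}(I_r,0),\qquad M_*=P/r,\qquad \alpha=\operatorname{tr}(PM)=\mathbb E\,f_A\cdot f_B\in[-1,1].
$$

Fix a constant $K>0$ and let $k=K/(1+K)$. The contrastive loss at inverse temperature $\beta$ (written $\tau^2$ by Ren and Li) is

$$
\mathcal L_\beta=\mathbb E\log\big(1+K\,\mathbb E_-e^{\beta f_A\cdot(f_B^--f_B)}\big)+\mathbb E\log\big(1+K\,\mathbb E_-e^{\beta(f_A^--f_A)\cdot f_B}\big).
$$

We work with $\ell_\beta(M)=(\mathcal L_\beta-2\log(1+K))/(2k\beta)$. Its limit $\ell_0=-\alpha$ is the non-contrastive loss.

**Algorithm 3.1.** At step $t$, draw $N$ fresh positive pairs and $N$ fresh negatives for each modality. Form $\hat\ell_{\beta_t}$ by replacing all expectations by batch averages, using the positive pairs for the normalizers. Set $W_{t+1}=W_t-\eta\nabla_W\hat\ell_{\beta_t}$.

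This is the update of Ren and Li, with the constant $2k$ absorbed into $\eta$.

## 4 Main Results

**Definition 4.1 (Alignment).**

$$
\Gamma_{\rm Align}=\tfrac12\Pr\big(\|f_A-f_B\|<\|f_A-f_B^-\|\big)+\tfrac12\Pr\big(\|f_A-f_B\|<\|f_A^--f_B\|\big).
$$

**Definition 4.2 (Balance).** $\Gamma_{\rm Balance}=\|\Sigma_f\|^2/\|\Sigma_f\|_2^2$, where $\Sigma_f=\mathbb Ef_Af_A^\top$.

**Theorem 4.3 (Arbitrary data, minimal width).** Fix a constant $\beta_2>0$, for example $\beta_2=1$. For $\varepsilon,\delta\in(0,1)$ there is $C_*=\operatorname{poly}(d,m,\kappa,1/\varepsilon,1/\delta)$ with the following property. Let $\bar A,\bar B$ be any invertible matrices, let $m\ge r$, and choose

$$
0<\beta_1\le1/C_*,\qquad 0<\eta\le\beta_1^3,\qquad T_1=\lceil1/(\eta\beta_1^2)\rceil,\qquad T_2\ge T_1,\qquad N\ge T_2^2 .
$$

Run Algorithm 3.1 with $\beta_t=\beta_1$ for $t<T_1$ (Stage 1) and $\beta_t=\beta_2$ afterwards (Stage 2). With probability at least $1-\delta$, every iterate with $T_1\le t\le T_2$ satisfies

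$$
\|M-M_*\|\le\varepsilon,\qquad \Gamma_{\rm Align}\ge1-2^{-r},\qquad \Gamma_{\rm Balance}\ge r-\varepsilon. \tag{2}
$$

Thus $\operatorname{poly}(d)$ steps and samples suffice whenever $\kappa\le\operatorname{poly}(d)$. The width cannot be lowered, since $\Gamma_{\rm Balance}\le m$. An alignment error of order $2^{-r}$ is unavoidable, because the positive and the negative are exchangeable when $z^-=z$.

**Theorem 4.4 (Constant temperature).** Suppose the model is matched, and fix a constant $\beta\ge0$. There are $\mathcal T,C_*=\operatorname{poly}(d,\kappa,1/\varepsilon,1/\delta)$ with the following property. If $m\ge C_*$, $\eta\le1/C_*$ and $N\ge\eta^{-3}$, then after $\lceil\mathcal T/\eta\rceil$ steps with $\beta_t\equiv\beta$, the following holds with probability at least $1-\delta$.

**(a) Non-contrastive loss ($\beta=0$).** Let $\sigma_1=\max_{p\le r}\sigma_p$, and let $\vartheta>0$ solve $\sum_{p\le r}e^{\vartheta\sigma_p^2}=2d$. Then $\Gamma_{\rm Align}\ge1-2^{-r}$ and

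$$
\Big|\Gamma_{\rm Balance}-\sum_{p\le r}\frac{\sigma_p^4}{\sigma_1^4}e^{-2\vartheta(\sigma_1^2-\sigma_p^2)}\Big|\le\varepsilon .
$$

**(b) Contrastive loss ($\beta>0$).** The bounds (2) hold.

The sum in (a) equals $r$ only for a flat signal spectrum. For the example of Ren and Li ($r=d$, $\sigma_1^2=c\log d$, all other $\sigma_p=1$), it is $o(r)$, which recovers their negative result. Moreover $e^{\vartheta\sigma_1^2}\ge2d/r$. So if $\sigma_p^2\le\sigma_1^2/2$ for $2\le p\le r$, the sum is at most $1+r^2/(8d)$. For $r=o(\sqrt d)$ this is collapse to stable rank one.

Both theorems control the scores through the following lemma.

**Lemma 4.5 (Sufficient condition).** Let $\pi$ be a positive probability vector on $[r]$ and $M_\pi=\operatorname{diag}(\pi,0)$. Suppose $\|M-M_\pi\|\le\iota$ for a sufficiently small $\iota=1/\operatorname{poly}(d,1/\pi_{\min},1/\varepsilon)$. Then $\Gamma_{\rm Align}\ge1-2^{-r}$ and $\big|\Gamma_{\rm Balance}-\|\pi\|^2/\pi_{\max}^2\big|\le\varepsilon$.

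*Proof.* We have $1-\alpha\le\sqrt r\,\iota$ and

$$
2(1-\alpha)=\|P(u-v)\|^2+\|(I-P)u\|^2+\|(I-P)v\|^2 .
$$

So, up to errors $\operatorname{poly}(d)\sqrt\iota$, we have $u=v=Pu$ and $uu^\top=M_\pi$. The matrices $\Sigma_f=u^\top u$ and $uu^\top$ have the same nonzero eigenvalues, which gives the balance claim. Up to the same error, inputs with signals $z,z'$ satisfy $\|f_A-f_B\|^2=\sum_p\pi_p(z_p-z_p')^2$. This sum is zero if $z=z'$ and at least $4\pi_{\min}$ otherwise. ∎

## 5 Training Dynamics and Proof Outline

### 5.1 The training dynamics

Each update has the form $W\leftarrow(I+\eta\hat H)W$ with $\hat H$ symmetric. For small $\beta$, the loss is $-\alpha+\beta\varphi(M)$ up to order $\beta^2$, where

$$
\varphi(M)=\tfrac12\|M\|^2+\tfrac{1-k}2\,\mathbb E(s_A^\top Ms_B)^2 .
$$

The first term aligns the encoders quickly. The second comes from the negative pairs and acts on the time scale $1/\beta$.

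### 5.2 Stage 1

At width $r$, the features are far from orthogonal, and alignment might nearly erase one of them. We allow this and track the logarithm $\Lambda$ of the volume spanned by $r$ columns of $W$.

A volume argument shows that $\Lambda\ge-\mathrm{poly}$ after alignment. We then show that, on average, the negative pairs increase $\Lambda$ at a rate of at least $\beta\|M-M_*\|^2/\mathrm{poly}$. Since $\Lambda$ is bounded above, $M$ must approach $M_*$. Even an exponentially suppressed feature therefore returns in polynomial time.

### 5.3 Stage 2

The matrix $M_*$ minimizes the loss at every temperature, and the loss grows quadratically around it. Changing the temperature therefore preserves the solution.

### 5.4 Constant temperature

In the matched model, we split the Gram matrix of the features into a diagonal part and a deviation. Convexity and symmetry of the loss force the off-diagonal deviations to move toward one another in pairs. To first order, they cannot grow faster than the features themselves. Errors are thus amplified only polynomially.

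## 6 Conclusion and Discussion

Contrastive training aligns and balances this model at every polynomial condition number and at the smallest possible width. Two limitations remain. Theorem 4.3 uses a small $\beta_1$, as the original algorithm does, while Theorem 4.4 needs matched data and polynomial width. We do not prove a result that combines a constant-order temperature with unrelated mixing matrices or with width $r$. We have also not optimized the polynomials.

## A Gradient Calculation

**Conventions.** The letter $C$ denotes a quantity bounded by a fixed polynomial in $(d,m,\kappa,1/\varepsilon,1/\delta)$, and $c$ denotes the reciprocal of one. Both may change between lines. We write $O(x)$ for anything of norm at most $Cx$. These quantities never depend on $\beta_1,\eta,N,T_2$, or on an auxiliary parameter that has yet to be fixed. We choose $C_*$ last. *Time* means $\eta$ times the number of steps.

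With probability $1-\delta/8$, the initial norms $\|W_A\|,\|W_B\|$ lie in an interval $[c_0,C_0]$. Call this set of weights $\Omega_0$. Let $\Omega$ be the set where both norms lie in $[c_0/2,2C_0]$. On $\Omega$, the singular values of

$$
\Xi=\operatorname{diag}(\bar A^\top/a,\ \bar B^\top/b)
$$

lie in $[c,C]$. We say $M$ has *bounded logits* if $|s^\top Ms'|\le2$ for all $s,s'\in\{\pm1\}^d$.

**Lemma A.1 (The loss).** Fix a constant $\beta\ge0$.

(a) The function $\ell_\beta$ is convex, and its first three derivatives are $O(1)$. It is invariant under transposition, under negating row $p$ and column $p$ together, and, for $p>r$, under negating row $p$ alone.

(b) Suppose $M=\operatorname{diag}(\mu_1,\dots,\mu_r,0)$ with $\sum|\mu_p|\le1$. Then $-\nabla\ell_\beta(M)=\operatorname{diag}(Q_1,\dots,Q_r,0)$, where $Q_p=w(1-\tanh\beta\mu_p)$ and $w\in[c,C]$. If $\beta=0$, then $w=1$.

(c) If $\operatorname{tr}(PM)\le1$ and $M$ has bounded logits, then $\ell_\beta(M)-\ell_\beta(M_*)\ge\frac\beta2e^{-8\beta}\|M-M_*\|^2$.

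**Lemma A.2 (The gradient).** For a smooth function $\ell(M)$, put $Q=-\nabla\ell(M)$ and $\lambda=\langle Q,M\rangle$. Then

$$
-\nabla_W\ell=HW,\qquad H=\Xi^\top\begin{pmatrix}-\lambda I&Q\\Q^\top&-\lambda I\end{pmatrix}\Xi .
$$

The batch loss has the same form, with a symmetric matrix $\hat H$. Each step increases $\|W_A\|^2$ by exactly the squared norm of the change in $W_A$, and likewise for $W_B$.

Write $H_0$ and $H_\varphi$ for the matrices belonging to $\ell_0$ and $\varphi$. Let $\zeta=N^{-1/3}$. Call a batch *regular* if every monomial of degree at most four in the latent coordinates has batch average within $\zeta$ of its mean.

**Lemma A.3 (Sampling).** Let $N\ge C$.

(a) A batch is regular except with probability $Ce^{-N^{1/3}/2}$. If it is regular and $\zeta\le\beta^2\le c$, then uniformly on $\Omega$,

$$
\hat H=H_0+\beta H_\varphi+O(\beta^2),\qquad \nabla_W^2\hat\ell_\beta=-\nabla^2\alpha+O(\beta).
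$$

(b) Fix a constant $\beta\ge0$ and a point $W\in\Omega$ with bounded logits. Then $\hat H=H+O(\zeta)$, except with probability $CNe^{-N^{1/3}/2}$.

Both theorems use at most $N$ steps. By a union bound, we may assume that none of these exceptional events occurs, at a cost of $\delta/4$.

We also use the standard descent inequality. If $F$ has Hessian $O(1)$, $\eta\le c$, and $W'=W-\eta(\nabla F(W)+e)$, then

$$
F(W')\le F(W)-\frac\eta2\|\nabla F(W)\|^2-\frac1{4\eta}\|W'-W\|^2+\frac\eta2\|e\|^2. \tag{3}
$$

### Omitted proofs of this section

*Proof of Lemma A.1.* Given a positive pair, let $\Upsilon$ equal $0$ with probability $1-k$ and $s_A(s_B^--s_B)^\top$ with probability $k$. Put $\mathcal K(X)=\log\mathbb E_\Upsilon e^{\langle X,\Upsilon\rangle}$. Then

$$
\ell_\beta(M)=\frac{\mathbb E\,\mathcal K(\beta M)+\mathbb E\,\mathcal K(\beta M^\top)}{2k\beta}.
$$

The derivatives of $\mathcal K$ are cumulants of a tilted law of $\Upsilon$, and $\|\Upsilon\|\le2d$. Together with the sign symmetries of the data, this gives (a).

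In (b), the symmetries force the gradient to be diagonal and to vanish for $p>r$. On the given matrices, $\mathcal L_\beta=2\log(1+K\prod_pe^{-\beta\mu_p}\cosh\beta\mu_p)$. Differentiating gives the formula.

For (c), part (b) gives $\langle\nabla\ell_\beta(M_*),M-M_*\rangle=Q_1(1-\operatorname{tr}PM)\ge0$. Also,

$$
\operatorname{Var}_\Upsilon\langle X,\Upsilon\rangle=k\|X^\top s_A\|^2+k(1-k)(s_A^\top Xs_B)^2. \tag{4}
$$

On the segment from $M_*$ to $M$, the tilted law has density at least $e^{-8\beta}$ with respect to the original law. Hence $\nabla^2\ell_\beta\succeq\beta e^{-8\beta}I$ there. ∎

*Proof of Lemma A.2.* The chain rule gives $-\nabla_U\ell=(Qv-\lambda u)/a$ and $-\nabla_V\ell=(Q^\top u-\lambda v)/b$. For the batch loss, use the batch versions of $a,b,Q,\lambda$, and replace the two identity matrices by the batch second moments of $s_A$ and $s_B$. The batch loss is invariant under positive rescaling of either block. So each block is orthogonal to its gradient. ∎

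*Proof of Lemma A.3.* (a) The probability bound is Hoeffding's inequality. Expand the batch version of $\mathcal K$ to second order. After division by $2k\beta$, the remainder has gradient and Hessian $O(\beta^2)$ on $\|M\|\le2$. After averaging over positive pairs, the coefficients of the expansion are polynomials in batch moments of degree at most four. By (4), they are within $O(\zeta)$ of the coefficients of $-\operatorname{tr}(PM)+\beta\varphi(M)$. The second-moment matrices in the normalizers are $I+O(\zeta)$. The chain rule gives both estimates.

(b) Each positive pair contributes to the gradient a ratio of two averages over negatives, for each modality. The summands are $O(1)$ and the denominator is at least $1$. Apply Hoeffding's inequality to these averages, conditionally on each positive pair, and then to the average over positive pairs. The normalizers contribute another $O(\zeta)$. ∎

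## B Stage 1

In this section $\beta=\beta_1$. We prove the following.

**Lemma B.1 (Stage 1).** Fix regular batches for Stage 1. With probability at least $1-3\delta/4$ over the initialization, $W_0\in\Omega_0$ and $\|M_{T_1}-M_*\|=O(\beta^{1/4})$.

Lemma A.3(a) applies because $N\ge\beta^{-10}$. For $W_0\in\Omega_0$, the squared block norms grow by $O(\eta^2T_1)=O(\beta)$ in total. So all iterates stay at distance at least $c$ from the complement of $\Omega$. We assume $W_0\in\Omega_0$ from now on.

### B.1 Aligning the representations

Let $I_{d,r}$ be the first $r$ columns of $I_d$, and define

$$
D=\Xi^\top\begin{pmatrix}I&-P\\-P&I\end{pmatrix}\Xi,\qquad L=\Xi^{-1}\binom{I_{d,r}}{I_{d,r}}.
$$

Let $E(W)$ be the column space of $L$, and let $\Pi(W)$ be the orthogonal projector onto it. The singular values of $L$ lie in $[c,C]$, so $\Pi$ is $C$-Lipschitz. The middle factor of $D$ has eigenvalues in $\{0,1,2\}$, and $\ker D=E(W)$. Hence

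$$
c(I-\Pi)\preceq D\preceq C(I-\Pi),\qquad H_0=-D+O(1-\alpha),\qquad \|W-\Pi W\|^2=O(1-\alpha). \tag{5}
$$

The last bound follows from $\langle W,DW\rangle=2(1-\alpha)$. Every nonzero $X$ with columns in $E(W)$ has $\alpha(X)=1$ and $E(X)=E(W)$.

By Lemma A.2, $\|\nabla\alpha\|^2$ lies within factors $c,C$ of

$$
\|Pv-\alpha u\|^2+\|Pu-\alpha v\|^2=\|Pu\|^2+\|Pv\|^2-2\alpha^2\in\big[\,2|\alpha|(1-|\alpha|),\ 4(1-\alpha)\,\big]. \tag{6}
$$

By (3),

$$
\alpha_{t+1}-\alpha_t\ge\frac\eta2\|\nabla\alpha(W_t)\|^2+\frac1{4\eta}\|W_{t+1}-W_t\|^2-C\eta\beta^2. \tag{7}
$$

**Lemma B.2 (Progress).** Let $C\beta^2\le\omega\le1/4$. If $\alpha_t\ge-1+\omega$, then after further time $C\log(1/\omega)$ we have $\alpha\ge-2\omega$ for the rest of Stage 1. If $\alpha_t\ge\omega$, the same holds with the conclusion $\alpha\ge1-2\omega$.

**Lemma B.3 (Density).** For every step $t$ and measurable set $\mathcal B$,

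$$
\Pr(W_0\in\Omega_0,\ W_t\in\mathcal B)\le e^{C(1+\eta t)}\operatorname{vol}(\mathcal B).
$$

**Lemma B.4 (Windows).** Let $\rho\le c$, $\omega=\rho^4$ and $\beta\le\omega$. A *window* consists of $j=\lceil\rho^{-1/2}/\eta\rceil$ consecutive steps.

(a) If $\alpha$ increases by at most $3\omega$ over a window, then the path has length at most $6\rho^{7/4}$, and one of its points satisfies $\|\nabla\alpha\|^2\le\omega$.

(b) Suppose the ball $B(W_*,\rho)$ lies in $\Omega$. Let $h\ge0$ be the top eigenvalue of $\nabla^2\alpha(W_*)$, and let $X$ lie in its eigenspace. If two trajectories start a window with difference $X$ and stay in this ball, their final difference $X_j$ satisfies

$$
\|X_j-(1+\eta h)^jX\|\le\tfrac12(1+\eta h)^j\|X\|.
$$

**Lemma B.5 (Crossing zero).** Except with probability $3\delta/8$, we have $\alpha\ge c$ at some time at most $C$.

#### Omitted proofs of this subsection

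*Proof of Lemma B.2.* Suppose the distance $y$ from $\alpha$ to $\{-1,0,1\}$ is at least $\omega$. By (6) and (7), the next step increases $\alpha$ by at least $c\eta y$. So $\alpha$ leaves each of $[-1+\omega,-\omega]$ and $[\omega,1-\omega]$ through its upper end within time $C\log(1/\omega)$. It increases whenever it lies in these intervals, and no step decreases it by more than $\omega$. ∎

*Proof of Lemma B.3.* The batch gradient is $C$-Lipschitz on the set of possible iterates. For nearby points this follows from the Hessian bound, and for distant points from boundedness. So each step shrinks distances by at most a factor $1-C\eta$. The preimage of $\mathcal B$ in $\Omega_0$ therefore has volume at most $(1-C\eta)^{-2dmt}\operatorname{vol}(\mathcal B)$. The initial density is at most $e^C$. ∎

*Proof of Lemma B.4.* (a) Sum (7) over the window. The total error is at most $\omega$. Hence $\sum\|W_{t+1}-W_t\|^2\le16\eta\omega$ and $\sum\eta\|\nabla\alpha\|^2\le8\omega$. Apply Cauchy–Schwarz to the first sum and average the second.

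(b) Put $\mathcal H=\nabla^2\alpha(W_*)$. The difference obeys $X_{i+1}=(I+\eta\mathcal H+\eta\mathcal E_i)X_i$ with $\|\mathcal E_i\|_2=O(\rho)$. Also $\|I+\eta\mathcal H\|_2=1+\eta h$. Expanding the product shows that it differs from $(I+\eta\mathcal H)^j$ by at most $(1+\eta h)^j(e^{C\sqrt\rho}-1)$ in operator norm. ∎

*Proof of Lemma B.5.* At initialization, condition on $v$ and choose a unit matrix $e$ orthogonal to $Pv$. Then $\alpha^2\le1-\langle u,e\rangle^2$. The Gaussian $\langle U,e\rangle$ has variance at least $1/(\kappa m)$. So $\alpha_0\ge-1+c$, except with probability $\delta/8$.

Let $\rho$ be small and $\omega=\rho^4$. By Lemma B.2, $\alpha\ge-2\omega$ from a fixed time $O(\log(1/\rho))$ onward. Consider the window starting then, and suppose $\alpha<\omega$ throughout it.

By Lemma B.4(a) and (6), one of its points has $\|Pu\|+\|Pv\|=O(\rho^2)$. The whole window therefore lies within $\rho/2$ of a point of the subspace

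$$
\mathcal S=\{W:\ A^\top W_A=0,\ B^\top W_B=0\}.
$$

Take a $\rho/2$-net of the relevant bounded part of $\mathcal S$. It has at most $\rho^{-C}$ points, and the window lies in $B(W_*,\rho)$ for one of them.

For $W_*\in\mathcal S$,

$$
\alpha(W_*+X)=\frac{\langle A^\top X_A,B^\top X_B\rangle}{a_*b_*}+O(\|X\|^3).
$$

So the top Hessian eigenvalue is $h=\|AB^\top\|_2/(a_*b_*)\ge c$. By Lemma B.4(b), the starting points that stay in the ball meet each line parallel to a top eigenvector in a set of diameter at most $4\rho(1+\eta h)^{-j}$. By Fubini's theorem, their volume is at most $e^{-c/\sqrt\rho}$.

Lemma B.3 and a union bound give probability at most $\rho^{-C}e^{-c/\sqrt\rho}$. Fix an inverse-polynomial $\rho$ that makes this at most $\delta/4$. ∎

### B.2 Maintaining the rank

Let $Y_t$ be the first $r$ columns of $W_t$. Since $I+\eta\hat H_t$ is invertible, $Y_t$ almost surely has rank $r$. Let $R_t$ be the orthogonal projector onto its column space, and put

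$$
\Lambda_t=\tfrac12\log\det(Y_t^\top Y_t)\le C,\qquad \theta_t=\operatorname{tr}\big(R_t(I-\Pi_t)\big)=\tfrac12\|R_t-\Pi_t\|^2 .
$$

By (5), $c\theta\le\operatorname{tr}(RD)\le C\theta$.

**Lemma B.6.** We have

$$
\Lambda_{t+1}-\Lambda_t=\eta\operatorname{tr}(R_t\hat H_t)+O(\eta^2). \tag{8}
$$

If $\theta_t\le1/4$, then

$$
\theta_{t+1}\le(1-c\eta)\theta_t+C\eta(1-\alpha_t+\beta^2). \tag{9}
$$

**Lemma B.7.** Except with a further probability $\delta/4$, there is a time $O(\log(1/\beta))$ at which $\Lambda\ge-C\log(1/\beta)$, and after which $1-\alpha=O(\beta^2)$ and $\theta=O(\beta^2)$ throughout Stage 1.

#### Omitted proofs of this subsection

*Proof of Lemma B.6.* Apply $I+\eta\hat H$ to an orthonormal basis of the column space of $Y_t$ and expand in $\eta$. This gives (8) and

$$
R_{t+1}-R_t=\eta\big[(I-R)\hat HR+R\hat H(I-R)\big]+O(\eta^2).
$$

The errors do not depend on the conditioning of $Y_t$.

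Let $e=\sqrt{1-\alpha}+\beta$. By (5) and (6), $\hat H=-D+O(e)$ and $\Pi_{t+1}-\Pi_t=O(\eta e)$. Using $\Pi D=0$, we obtain

$$
\theta_{t+1}-\theta_t=-2\eta\operatorname{tr}(\Pi RDR)+O\big(\eta e\sqrt\theta+\eta^2\big).
$$

The matrix $R(I-\Pi)R$ is positive semidefinite with trace $\theta$, so $R\Pi R\succeq(1-\theta)R$. Thus $\operatorname{tr}(\Pi RDR)\ge c\theta$. The AM–GM inequality and $\eta\le\beta^2$ give (9). ∎

*Proof of Lemma B.7.* Take a new small parameter $\rho$ and put $\omega=\rho^4$. By Lemmas B.5 and B.2, $\alpha\ge1-2\omega$ from a fixed time $O(\log(1/\rho))$ onward. Consider the window starting then. By Lemma B.4(a) and (5), it lies in $B(W_*,\rho)$, where $W_*$ belongs to a net of at most $\rho^{-C}$ points with $\alpha(W_*)=1$.

Fix $W_*$. Let $\mathcal V\cong\mathbb R^{r\times r}$ consist of the matrices whose first $r$ columns lie in $E(W_*)$ and whose other columns vanish. The function $\alpha$ is maximal at $W_*$ and locally constant along $\mathcal V$. So its Hessian has top eigenvalue $0$, and the kernel contains $\mathcal V$.

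Now consider starting points in one coset of $\mathcal V$ whose trajectories stay in the ball. Map each to the projection of its endpoint onto $\mathcal V$, which is $\Pi(W_*)Y_{\rm end}$. By Lemma B.4(b), this map shrinks distances by at most a factor of two. Also $\sigma_r(\Pi(W_*)Y_{\rm end})\le\sigma_r(Y_{\rm end})$, where $\sigma_r(\cdot)$ is the $r$th singular value.

The $r\times r$ matrices with norm at most $C$ and $\sigma_r\le y$ have volume at most $e^Cy$. Indeed, some column of such a matrix lies within $\sqrt r\,y$ of the span of the others. Integrate over cosets, sum over the net, and apply Lemma B.3. The event $\sigma_r(Y_{\rm end})\le y$ then adds probability at most $\rho^{-C}y$. Hence, except with probability $\delta/4$,

$$
\Lambda_{\rm end}\ge-C\log(1/\rho).
$$

Within the window, (8) gives $\Lambda_{t+1}-\Lambda_t\le\eta(-c\theta_t+C\omega)$. Summing shows that some step has

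$$
\theta_t=O\big(\sqrt\rho\log(1/\rho)\big).
$$

Fix an inverse-polynomial $\rho$ so small that this is at most $1/4$ and that (9) preserves $\theta\le1/4$ when $1-\alpha\le2\omega$.

Apply Lemma B.2 with $C\beta^2$ in place of $\omega$. After time $O(\log(1/\beta))$ we have $1-\alpha=O(\beta^2)$. After another such period, (9) gives $\theta=O(\beta^2)$. By (8), $\Lambda$ changes by $O(1)$ per unit time. ∎

### B.3 Balancing the representations

**Lemma B.8.** If $W\in\Omega$ and $\alpha(W)=1$, then

$$
\operatorname{tr}(\Pi H_\varphi)\ge c\|M-M_*\|^2-C\|\Pi H_\varphi W\|, \tag{10}
$$

$$
\tfrac12\|M-M_*\|^2\le\varphi(M)-\varphi(M_*)\le\tfrac32\|M-M_*\|^2. \tag{11}
$$

*Proof.* We can write $W=L\bar u$ with $\bar u\in\mathbb R^{r\times m}$. Then $M=\operatorname{diag}(S,0)$, where $S=\bar u\bar u^\top$ has trace one. Let $S^\circ$ be the off-diagonal part of $S$. For uniform signs,

$$
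\mathbb E(z^\top Sz)^2=1+2\|S^\circ\|^2,\qquad \mathbb E\big[(z^\top Sz)zz^\top\big]=I+2S^\circ .
$$

The first identity gives $\varphi(M)-\varphi(M_*)=\frac12\|S-I/r\|^2+(1-k)\|S^\circ\|^2$, which proves (11). The second identity and Lemma A.2 give $L^\top H_\varphi L=2G$, where

$$
G=\nu I-S-2(1-k)S^\circ,\qquad \nu=\|S\|^2+2(1-k)\|S^\circ\|^2\ge1/r.
$$

We have $\operatorname{tr}G\ge r\|S\|^2-1=r\|M-M_*\|^2$. So the top eigenvalue of $G$ is at least $\|M-M_*\|^2$.

Since $S^\circ\preceq S$, we also have $G\succeq I/r-3S$. Suppose $Gx=-hx$ with $h>0$ and $\|x\|=1$. Then $\|\bar u^\top x\|^2\ge1/(3r)$, and so

$$
h=\frac{\|\bar u^\top Gx\|}{\|\bar u^\top x\|}\le\sqrt{3r}\,\|G\bar u\|.
$$

Finally,

$$
\operatorname{tr}(\Pi H_\varphi)=2\operatorname{tr}\big(G(L^\top L)^{-1}\big),\qquad \Pi H_\varphi W=2L(L^\top L)^{-1}G\bar u .
$$

The first expression is a combination of the eigenvalues of $G$ with weights in $[c,C]$. The second has norm at least $c\|G\bar u\|$. This proves (10). ∎

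### B.4 Proof of the main lemma of Stage 1

Consider the steps from the time in Lemma B.7 until $T_1$. Their duration lies between $\beta^{-2}/2$ and $2\beta^{-2}$. Write $\operatorname{avg}$ for the average over these steps. By (5), each iterate is within $O(\beta)$ of a point with $\alpha=1$. So (10) and (11) hold up to $O(\beta)$.

Let $\Psi=(1-\alpha)/\beta+\varphi(M)$. Then $0\le\Psi\le C$ and $\Psi=\varphi(M)+O(\beta)$. Each step is a gradient step on $\beta\Psi$ with gradient error $O(\beta^2)$. Since $\Pi D=0$,

$$
\|\nabla(\beta\Psi)\|\ge\|\Pi(H_0+\beta H_\varphi)W\|\ge\beta\|\Pi H_\varphi W\|-C\beta^2 .
$$

Therefore (3) gives

$$
\Psi_{t+1}\le\Psi_t-\frac{\eta\beta}4\|\Pi H_\varphi W_t\|^2+C\eta\beta^3. \tag{12}
$$

Summing yields $\operatorname{avg}\|\Pi H_\varphi W\|^2=O(\beta)$.

Next, $\operatorname{tr}(RD)=O(\beta^2)$ and $R-\Pi=O(\beta)$. So (8) becomes

$$
\Lambda_{t+1}-\Lambda_t=\eta\beta\operatorname{tr}(\Pi H_\varphi)+O(\eta\beta^2).
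$$

The total increase of $\Lambda$ is at most $C\log(1/\beta)$. Hence $\operatorname{avg}\operatorname{tr}(\Pi H_\varphi)\le C\beta\log(1/\beta)$.

Averaging (10) and using Cauchy–Schwarz now gives $\operatorname{avg}\|M-M_*\|^2=O(\sqrt\beta)$. By (11), some step has $\Psi\le\varphi(M_*)+C\sqrt\beta$. By (12), $\Psi$ rises by at most $C\beta$ afterwards. Applying (11) at step $T_1$ proves Lemma B.1. ∎

## C Stage 2

*Proof of Theorem 4.3.* Write $\ell=\ell_{\beta_2}$. By Lemma B.1, $\ell(M_{T_1})-\ell(M_*)=O(\beta_1^{1/4})$.

Suppose inductively that the iterates from $T_1$ to $t<T_2$ lie well inside $\Omega$ and satisfy $\|M-M_*\|\le1/(2d)$. Then $\|M_{t+1}-M_*\|\le1/d$, so all these matrices have bounded logits. Lemma A.3(b) and (3) give

$$
\ell(M_{t+1})-\ell(M_*)+\frac1{4\eta}\sum_{i=T_1}^t\|W_{i+1}-W_i\|^2\le C\beta_1^{1/4}+C\eta T_2\zeta^2=O(\beta_1^{1/4}).
$$

By Lemma A.1(c), $\|M_{t+1}-M_*\|=O(\beta_1^{1/8})$. By Lemma A.2, the squared block norms have grown by $O(\eta)$ in Stage 2. This closes the induction.

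For $C_*$ large enough, Lemma 4.5 with uniform $\pi$ gives (2). The failure probabilities sum to at most $\delta$. ∎

## D Constant Temperature

In this section $C$ does not depend on $m$, and it may depend on the horizon $\mathcal T$. Let $g_p=\sigma_p^2\in[1/\kappa,1]$ and $\gamma=\eta+m^{-1/2}$.

### D.1 Reduction by symmetry

Put $U^\pm=(U\pm V)/2$. Let $Z$ be the Gram matrix of their $2d$ rows, with entries such as $Z^{+-}_{pq}=\langle U^+_p,U^-_q\rangle$. The population gradient flow is

$$
\dot U=\operatorname{diag}(g)\Big(\frac{QV}{ab}-\frac{\lambda U}{a^2}\Big),\qquad \dot V=\operatorname{diag}(g)\Big(\frac{Q^\top U}{ab}-\frac{\lambda V}{b^2}\Big). \tag{13}
$$

It induces a closed equation $\dot Z=\mathcal F(Z)$. By Lemma A.1(a), $\mathcal F$ commutes with the finite group generated by three kinds of operations:

- swapping $U$ and $V$;
- negating row $p$ of both;
- negating row $p>r$ of one.

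Let $\bar Z$ be the group average of $Z$, and let $\Delta=Z-\bar Z$. The matrix $\bar Z$ is diagonal, with entries $x_p=\bar Z^{++}_{pp}\ge0$ and $y_p=\bar Z^{--}_{pp}\ge0$. For $p>r$ we have $x_p=y_p$. At $\bar Z$,

$$
a^2=b^2=n:=\sum_{p\le d}(x_p+y_p),\qquad \bar M=\operatorname{diag}(\mu_p),\qquad \mu_p=(x_p-y_p)/n .
$$

Below, $Q_p$, $\lambda$ and $\bar\alpha$ are evaluated at $\bar M$, with $Q_p=0$ for $p>r$.

By Chebyshev's inequality, with probability $1-\delta/2$ we start with $x_p,y_p=g_p/2+O(\gamma)$ and $\Delta=O(\gamma)$. Interpolate the Gram matrices of the iterates linearly in time. We work until the last step or the first time $\|\Delta\|=\sqrt\gamma$, whichever is earlier.

Until then the logits are bounded, since $\sum|\mu_p|\le1$. Lemma A.2 keeps both squared block norms at $d+O(\gamma)$, so

$$
\sum_{p\le d}(x_p+y_p)/g_p=d+O(\gamma),\qquad d/(2\kappa)\le n\le2d. \tag{14}
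$$

Lemma A.3(b) gives $\dot Z=\mathcal F(Z)+O(\gamma)$. Expanding around $\bar Z$ and averaging over the group, we get

$$
\dot{\bar Z}=\mathcal F(\bar Z)+O(\gamma),\qquad \dot\Delta=\mathcal F'(\bar Z)\Delta+O(\gamma).
$$

With $\tilde g_p=g_p/n$, the first equation reads

$$
\dot x_p=2\tilde g_p(Q_p-\lambda)x_p+O(\gamma),\qquad \dot y_p=-2\tilde g_p(Q_p+\lambda)y_p+O(\gamma). \tag{15}
$$

### D.2 Controlling the deviation

**Lemma D.1.** We have $\lambda\ge-C\gamma$, and $x_p\ge c$ for all $p\le r$.

**Lemma D.2.** We have $\Delta=O(\gamma)$. In particular, $\|\Delta\|$ never reaches $\sqrt\gamma$.

#### Omitted proofs of this subsection

*Proof of Lemma D.1.* Let $\iota=\max_p(y_p-x_p)_+$. Since $Q_p\ge0$, we have $\lambda=\sum Q_p\mu_p\ge-C\iota$. By (15), $\dot\iota\le C\iota^2+C\gamma$ almost everywhere. Hence $\iota=O(\gamma)$.

If $\beta=0$, then $Q_p-\lambda=1-\bar\alpha\ge0$ for $p\le r$. If $\beta>0$, then

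$$
(Q_p-\lambda)/w=(1-\bar\alpha)+\sum_q\mu_q\tanh\beta\mu_q-\tanh\beta\mu_p .
$$

Every term of the sum is nonnegative. Either $\bar\alpha\le1/2$ or some $\mu_q\ge1/(2r)$, so the first two terms total at least $c$. Thus $Q_p\ge\lambda$ whenever $x_p$ is below an inverse-polynomial threshold. In both cases, (15) gives $x_p\ge c$. ∎

*Proof of Lemma D.2.* The coordinates of $\Delta$ are the entries $Z^{\pm\pm}_{pq}$ with $p\ne q$, the entries $\psi_p=Z^{+-}_{pp}$, and the differences $\chi_p=Z^{++}_{pp}-Z^{--}_{pp}$ for $p>r$.

*Linearization.* The invariant functions $ab$ and $\lambda$ have zero derivative in the direction $\Delta$. Also $a^2=n+\varrho$ and $b^2=n-\varrho$, where $\varrho=2\sum_p\psi_p$. Let $Q^s,Q^a$ be the symmetric and antisymmetric parts of $Q$. To first order in $\Delta$, (13) is

$$
\begin{aligned}
\dot U^+&=\operatorname{diag}(\tilde g)\big[(Q^s-\lambda)U^+-Q^aU^-+(\lambda\varrho/n)U^-\big],\\
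\dot U^-&=\operatorname{diag}(\tilde g)\big[-(Q^s+\lambda)U^-+Q^aU^++(\lambda\varrho/n)U^+\big],
\end{aligned}
$$

and $nM=Z^{++}-Z^{--}+Z^{-+}-Z^{+-}$.

The Hessian of $\ell_\beta$ at $\bar M$ commutes with the symmetries in Lemma A.1(a). Sign changes distinguish the pairs $\{p,q\}$, and transposition separates symmetric from antisymmetric matrices. So each $e_pe_q^\top\pm e_qe_p^\top$ with $p\ne q$ is an eigenvector. Negating a single noise row shows the same for $e_pe_p^\top$ with $p>r$. By convexity, the eigenvalues are nonnegative. Thus, to first order,

$$
Q^s_{pq}=h(Z^{--}_{pq}-Z^{++}_{pq}),\qquad Q^a_{pq}=h'(Z^{+-}_{pq}-Z^{-+}_{pq}),\qquad Q_{pp}=-h''\chi_p\quad(p>r),
$$

where $h,h',h''\ge0$ depend on the indices and on time.

*Off-diagonal entries.* Fix $p\ne q$, drop the subscript $pq$, and put $\phi_p=\tilde g_p(Q_p-\lambda)$. Up to $O(\gamma)$,

$$
\begin{aligned}
\dot Z^{++}&=(\phi_p+\phi_q)Z^{++}+h(\tilde g_px_q+\tilde g_qx_p)(Z^{--}-Z^{++}),\\
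\dot Z^{--}&=(\phi_p+\phi_q-2\tilde g_pQ_p-2\tilde g_qQ_q)Z^{--}+h(\tilde g_py_q+\tilde g_qy_p)(Z^{++}-Z^{--}),\\
\dot Z^{+-}&=(\phi_p+\phi_q-2\tilde g_qQ_q)Z^{+-}+h'(\tilde g_py_q+\tilde g_qx_p)(Z^{-+}-Z^{+-}),\\
\dot Z^{-+}&=(\phi_p+\phi_q-2\tilde g_pQ_p)Z^{-+}+h'(\tilde g_px_q+\tilde g_qy_p)(Z^{+-}-Z^{-+}).
\end{aligned}
$$

Let $J$ be the largest of the four absolute values. The last term in each line moves one entry toward another, so it cannot increase $J$. Therefore $\dot J\le(\phi_p+\phi_q)J+C\gamma$ almost everywhere.

For $p\le r$, Lemma D.1 and (15) give $2\phi_p=\frac{d}{dt}\log x_p+O(\gamma)$, with $x_p\in[c,C]$. For $p>r$, we have $\phi_p\le C\gamma$. So $\exp\int\phi_p\le C$ over every time interval, and $J=O(\gamma)$.

*Diagonal entries.* Up to $O(\gamma)$,

$$
\dot\chi_p=-2\tilde g_p\big(\lambda+h''(x_p+y_p)\big)\chi_p,\qquad \dot\psi_p=-2\tilde g_p\lambda\Big(\psi_p-\frac{x_p+y_p}n\sum_q\psi_q\Big).
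$$

Since $\lambda\ge-C\gamma$, the first equation gives $\chi_p=O(\gamma)$. In the second, the weights $(x_p+y_p)/n$ sum to one. Hence

$$
\frac d{dt}\sum_p\frac{|\psi_p|}{g_p}=-\frac{2\lambda}n\,e+O(\gamma)\qquad\text{for some }e\in\Big[0,\ 2\sum_p|\psi_p|\Big].
$$

Using $\lambda\ge-C\gamma$ again gives $\psi_p=O(\gamma)$. ∎

### D.3 Proof of Theorem 4.4

By (14), (15) and convexity,

$$
\frac d{dt}\sum_{p\le r}\frac{\log x_p}{g_p}=\frac{2r}n\langle Q,M_*-\bar M\rangle+O(\gamma)\ge\frac rd\big(\ell_\beta(\bar M)-\ell_\beta(M_*)\big)-C\gamma .
$$

Each $x_p/g_p$ starts above $1/4$ and stays below $2d$. So the sum increases by at most $r\kappa\log(8d)$. The flow $\mathcal F$ does not increase the loss, so $\frac d{dt}\ell_\beta(\bar M)\le C\gamma$. At the final time, therefore,

$$
\ell_\beta(\bar M)-\ell_\beta(M_*)\le\frac{\kappa d\log(8d)}{\mathcal T}+C\gamma. \tag{16}
$$

Lemma D.2 gives $M=\bar M+O(\gamma)$.

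*Part (b).* Choose $\mathcal T$ polynomially large and then $\gamma$ small. Apply (16), Lemma A.1(c) and Lemma 4.5.

*Part (a).* The left side of (16) is now $1-\bar\alpha$. For $p\le r$, integrating (15) gives

$$
x_p=\frac{g_p}2e^{g_p\hat\vartheta}\big(1+O(\gamma)\big),\qquad \hat\vartheta=\int\frac{2(1-\bar\alpha)}n\,dt\ge0 .
$$

The other diagonal entries of $\bar Z$ are small, because

$$
2\sum_{p\le r}y_p+\sum_{p>r}(x_p+y_p)=n(1-\bar\alpha).
$$

Inserting both facts into (14) yields

$$
\Big|\sum_{p\le r}e^{g_p\hat\vartheta}-2d\Big|\le4\kappa d(1-\bar\alpha)+C\gamma .
$$

On $[0,\infty)$, this sum has derivative at least $1/\kappa$ in $\hat\vartheta$. So $|\hat\vartheta-\vartheta|\le4\kappa^2d(1-\bar\alpha)+C\gamma$. It follows that

$$
\|M-M_\pi\|\le\frac{\operatorname{poly}(d,\kappa)}{\mathcal T}+C\gamma,\qquad \pi_p=\frac{g_pe^{\vartheta g_p}}{\sum_{q\le r}g_qe^{\vartheta g_q}}\ge\frac1{2d\kappa}.
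$$

Choose $\mathcal T$ and then $\gamma$ as before. Lemma 4.5 gives the stated formula. The formula is unchanged when all $\sigma_p$ are rescaled by a common factor, so the normalization $\max_pg_p=1$ loses no generality. ∎
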